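# Cumulative Regret of Piyavskii–Shubert Variants When the Shape of the Minimum Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gokcesu and Gokcesu showed that Piyavskii–Shubert variants have bounded cumulative regret on an interval when the objective has regularity of order $p>1$ at its extrema. We ask what remains of this in $n\ge2$ variables if the learner knows the size of the near-optimal regions but not their shape. We assume only that, for each $r$, the loss is within $Kr^p$ of its minimum on an unknown convex body of volume about $r^n$. With known bodies, the regret is bounded for $p>n$. With unknown bodies that are symmetric about the minimizer, we show that bounded regret is possible if and only if $p>n(n+1)/2$. A Piyavskii–Shubert rule then attains it, and below the threshold every algorithm has polynomial regret. Without symmetry, no exponent gives bounded regret. For $p>n^2-n+1$, the minimax regret is then $\Theta(KT^{(n-1)/(n-1+p)})$, attained by a randomized variant.

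## I. Introduction

A learner minimizes an unknown Borel function $f$ on $\Theta=[-\frac12,\frac12]^n$ by choosing points $x_1,x_2,\dots$ and observing their exact values. We write
$$f_*=\min f,\qquad \Delta(x)=f(x)-f_*,\qquad R_T=\sum_{t\le T}\Delta(x_t),$$
and call $\Delta(x)$ the gap of $x$.

In one variable, Gokcesu and Gokcesu [1] bound $R_T$ under the condition $|f(x)-f(x_E)|\le d(|x-x_E|)$ at the extrema $x_E$. Since nothing is required elsewhere, $d(r)=Kr^p$ is meaningful for every $p$. Their multivariate extension needs regularity of the whole function, which they list as a limitation.

On the line, an interval centered at the minimizer is determined by its length. In several variables, a convex neighborhood also has an eccentricity and an orientation, and a learner will rarely know in advance which way a narrow valley runs. This is no obstacle to finding a good point, since the success of uniform sampling depends only on volume. We ask whether it is an obstacle to small cumulative regret.

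## II. Related works

The algorithm is due to Piyavskii [2] and Shubert [3]. The cumulative regret bounds of [1] were followed by multivariate bounds for Lipschitz and Hölder functions [4], [5]. Ozaki and Liu [6] recently obtained the optimal orders for the Piyavskii–Shubert algorithm on Lipschitz functions in every dimension. Regularity at one optimizer is the assumption of Munos [7] and Bouttier et al. [8], and Bartlett et al. [9] adapt to its strength for simple regret. These works measure regularity by a given metric or partition, so the shape is supplied to the learner.

Our reduction from optimism to counting a sequence of queries follows [8] and the eluder dimension argument of Russo and Van Roy [10]. Our randomized variant uses the rejection principle of LIPO [11]. The exponent $1/n$ in its analysis is the one in Solyanik's halo estimates [12].

The symmetric case leads to the minimal distance problem. Cohen, Pohoata and Zakharov [13] proved that a square holds at most $\delta^{-3/2-o(1)}$ points, each on a line that stays $\delta$ away from all the other points. Pohoata [14], building on the parabola construction of [15], showed by number fields that this exponent is sharp.

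We need an upper bound in every dimension, for hyperplanes that avoid only the *earlier* points, and we prove it in full. The rescaling, the uniformization, and the comparison of an initial estimate with a high–low inequality through a Lipschitz function follow [13]. The arithmetic construction in Theorem 2 is that of [14], with a paraboloid in place of the parabola.

## III. Main results and contributions

Throughout, $n\ge2$, and $d:(0,1]\to(0,\infty)$ is known and nondecreasing with $d(0+)=0$. We put
$$m=n-1,\qquad \alpha_0=\frac{n+1}2,\qquad p_n=\frac{n(n+1)}2 .$$
The number $\epsilon>0$ is arbitrary. Implied constants depend only on $n$, $p$ and $\epsilon$.

Let $\mathcal K_r$ be the set of origin-symmetric convex bodies in $[-1,1]^n$ with volume at least $(2r)^n$.

**Definition 1.** We write $f\in\mathcal S(d)$ if there are a global minimizer $x_*$ and an increasing family $B_r\in\mathcal K_r$, $0<r\le1$, such that $\Delta\le d(r)$ on $\Theta\cap(x_*+B_r)$.

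In one variable, this would be exactly the condition of [1] at $x_*$. In several variables it covers, for example, $\Delta(x)\le\max_k|\theta_k\cdot(x-x_*)|^{q_k}$ with $d(r)=O(r^p)$. Here both the orthonormal frame $(\theta_k)$ and the exponents may be unknown, subject to $\sum_k1/q_k=n/p$.

**Definition 2.** We write $f\in\mathcal C(d)$ if there is an increasing family of convex bodies $B_r\subseteq\Theta$, $0<r\le1$, with $\operatorname{vol}B_r\ge r^n$ and $\Delta\le d(r)$ on $B_r$.

In both classes every gap is at most $d(1)$. Let $R_T^*(\mathcal F)$ be the minimax expected regret on $\mathcal F$ over randomized algorithms that know $T$, with $f$ fixed before the run. It is nondecreasing in $T$.

**Result 1 (Symmetric shapes).** *Let $d(r)=Kr^p$. Then $R_T^*(\mathcal S(d))$ is bounded in $T$ if and only if $p>p_n$, in which case Algorithm 1 has $R_T\lesssim K$. For $p<p_n$,*
$$KT^{\frac{p_n-p}{p_n+(n-1)p}-\epsilon}\lesssim R_T^*(\mathcal S(d))\lesssim KT^{1-\frac p{p_n}+\epsilon}.$$

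With known bodies, the regret is $O(K\log T)$ at $p=n$ and bounded for $p>n$ (Section VII). For $p=2$ in the plane, not knowing the shape therefore raises the regret from $O(\log T)$ to at least $T^{1/5-\epsilon}$.

**Result 2 (General convex shapes).** *Let $d(r)=Kr^p$. For every $p>0$,*
$$R_T^*(\mathcal C(d))\gtrsim KT^{\frac{n-1}{n-1+p}}.$$
*For $p>n^2-n+1$, Algorithm 2 matches this bound up to a constant factor.*

In the plane with $p>3$, symmetry thus makes the difference between bounded regret and $\Theta(T^{1/(1+p)})$.

## IV. Algorithmic framework

Both algorithms evaluate a point only if it has convex neighborhoods of the required volumes that are consistent with the past evaluations.

**Algorithm 1 (Traditional variant).** At time $t$, evaluate any minimizer $x_t$ over $\Theta$ of
$$F_t(x)=\sup_{0<r\le1}\ \min_{B\in\mathcal K_r}\ \max\{f(x_s)-d(r):\ s<t,\ x_s\in x+\operatorname{int}B\},$$
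where $\max\emptyset=-\infty$.

**Remark 1.** The set $\mathcal K_r$ is compact in the Hausdorff metric, and the condition $x_s\notin x+\operatorname{int}B$ is closed in $(x,B)$. Hence $F_t$ is lower semicontinuous and has a minimizer. For $n=1$, continuous $d$ and interior $x$, the formula gives the usual envelope $\max_{s<t}[f(x_s)-d(|x-x_s|)]$.

**Algorithm 2 (Randomized variant).** Let $d(r)=Kr^p$ with $p>1$. Put $M=\lceil T^{n/(n-1+p)}\rceil$, $\lambda_0=1+p/n$ and $\rho_t=\min(1,\lambda_0/t)^{1/n}$.

1. For $t=1,\dots,M$, draw $X_t$ uniformly from $\Theta$. Let $\hat f_t$ be the least value observed so far, with $\hat f_1=\infty$.
2. Evaluate $X_t$ exactly when it passes the following test for every $r=2^{-k}\in[\rho_t,1]$: some convex body $E\subseteq\Theta$ of volume at least $r^n$ contains $X_t$, and its interior contains no evaluated point with value above $\hat f_t+d(r)$.
3. After the $M$ draws, spend the remaining evaluations on the best point found.

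## V. Regret analysis of the traditional variant

### A. Counting points that avoid later hyperplanes

A *flag* $(a,b,c)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ consists of the point $(a,b)$ and the hyperplane through it with slope $c$. In a sequence of flags, the height of point $i$ above hyperplane $j$ is
$$D_{ij}=b_i-b_j-c_j\cdot(a_i-a_j).$$
With $e_j=b_j-c_j\cdot a_j$, we have
$$D_{ij}=b_i-e_j-a_i\cdot c_j=e_i-e_j+(c_i-c_j)\cdot a_i,\tag{1}$$
$$D_{ij}=D_{ik}+D_{kj}+(c_k-c_j)\cdot(a_i-a_k).\tag{2}$$

We begin with a high–low inequality that respects the order of the sequence.

**Lemma 1.** *Let $Y$ be a finite sequence of flags in $[0,1]^{2m+1}$, and let $\Lambda\ge1$. Suppose every axis-parallel cube of side $1/\Lambda$ contains at most $P$ of the $(a_i,b_i)$ and at most $L$ of the $(c_j,e_j)$. Then $S(\lambda)=\sum_{i\le j}\exp(\mathrm i\lambda D_{ij})$ satisfies*
$$\int_\Lambda^{2\Lambda}|S(\lambda)|\,d\lambda\lesssim\Lambda^{\alpha_0}\sqrt{PL}\,|Y|\log(2|Y|).$$

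*Proof.* Suppose $N$ points $v_i\in\mathbb R^k$ have at most $P$ members in each cube of side $1/\Lambda$, and $|w_i|\le1$. Inserting a Gaussian weight gives
$$\int_{[-2\Lambda,2\Lambda]^k}\Big|\sum_iw_ie^{\mathrm i\xi\cdot v_i}\Big|^2d\xi\lesssim\Lambda^k\sum_{i,i'}e^{-\Lambda^2\|v_i-v_{i'}\|_2^2/4}\lesssim\Lambda^kPN.\tag{3}$$

First consider the sum $S_{U,V}$ of $\exp(\mathrm i\lambda D_{ij})$ over a product $U\times V$ of index sets. For $y\in[-1,1]^m$, let $V_y=\{j\in V:c_j-y\in[0,1/\Lambda]^m\}$. Expand $\exp(-\mathrm i\lambda a_i\cdot(c_j-y))$ in its power series, and average over the $y$ with $j\in V_y$. For $\Lambda\le\lambda\le2\Lambda$, (1) gives
$$|S_{U,V}(\lambda)|\le\Lambda^m\sum_{\nu\in\mathbb Z_{\ge0}^m}\frac{2^{|\nu|}}{\nu!}\int_{[-1,1]^m}|\Phi_\nu||\Psi_\nu|\,dy,$$
where
$$\Phi_\nu=\sum_{i\in U}a_i^\nu e^{\mathrm i\lambda(b_i-a_i\cdot y)},\qquad\Psi_\nu=\sum_{j\in V_y}(\Lambda(c_j-y))^\nu e^{-\mathrm i\lambda e_j}.$$
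Using (3) in the variables $(\lambda,\lambda y)$, we get $\iint|\Phi_\nu|^2\,dy\,d\lambda\lesssim\Lambda P|U|$. Using it in $\lambda$ alone, we get
$$\iint|\Psi_\nu|^2\,d\lambda\,dy\lesssim\Lambda L\int|V_y|\,dy=\Lambda^{1-m}L|V|.$$
Cauchy–Schwarz now gives $\int_\Lambda^{2\Lambda}|S_{U,V}|\lesssim\Lambda^{\alpha_0}\sqrt{PL|U||V|}$.

Repeated bisection of the index range splits $\{i\le j\}$ into $O(\log(2|Y|))$ families of products, one of which is the diagonal. In each family the sets $U$ are disjoint, and so are the sets $V$. Hence $\sum\sqrt{|U||V|}\le|Y|$ in each family. ∎

For $z\in[0,\infty)^2$, write $|z|=z_1+z_2$. Let $\mathcal T=\{z:|z|\le1\}$ and
$$A_sH(z)=\tfrac12\big[H(z+(s,0))+H(z+(0,s))\big].$$

**Lemma 2.** *Let $H$ be Lipschitz on $\mathcal T$ and zero where $|z|=1$. Suppose that, for some $\gamma>0$,*
$$2A_tH(z)+\gamma t\le H(z+(t,t))+\max_{0\le s\le1-|z|}A_sH(z)\tag{4}$$
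*whenever $t>0$ and $|z|+2t\le1$. Then $H\le0$.*

*Proof.* Suppose $h=\max H>0$. Let $z_0$ be a maximizer with $|z_0|$ largest, so $|z_0|<1$. Choose $\eta\in(0,h)$ such that $H<h-\eta$ wherever $|z|\ge(1+|z_0|)/2$. Let $E$ be the closed set of $z\in\mathcal T$ such that
$$|z|\ge|z_0|,\qquad H(z)\ge h-\eta,\qquad H(z+(s,s))\le H(z)\ \text{ for }0\le s\le(1-|z|)/2.$$

For all small $u\ge0$, the segment from $z_0+(u,0)$ in direction $(1,1)$ starts with $H\ge h-\eta/2$ and ends with $H=0$. For each level in $[h-\eta,h-\eta/2]$, the last point of the segment at that level lies in $E$. Since $H$ is Lipschitz, $E$ meets the segment in positive length. By the theorems of Fubini and Rademacher, $H$ is differentiable at some $z\in E$ interior to $\mathcal T$.

If the maximum in (4) at this $z$ equals $H(z)$, then
$$2A_tH(z)-H(z+(t,t))-H(z)\le-\gamma t$$
for all small $t$. This is impossible, since the left side is $o(t)$.

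Otherwise the maximum is attained at some $t>0$ with $A_tH(z)>H(z)\ge h-\eta$. The choice of $\eta$ gives $|z|+t\le(1+|z_0|)/2$, and hence $|z|+2t\le1$. Now (4) yields $A_tH(z)+\gamma t\le H(z+(t,t))\le H(z)$, again a contradiction. ∎

**Lemma 3.** *Let $0<\delta\le1$. A sequence of flags in $[-1,1]^{2m+1}$ with $|D_{ij}|>n\delta$ for all $i<j$ has length $O(\delta^{-\alpha_0-\epsilon})$.*

*Proof.* We may assume $\epsilon\le1$.

*Step 1: Cells.* For $z\in\mathcal T$, put $u=\delta^{z_1}$ and $w=\delta^{z_2}$. Partition the flags into *$z$-cells*
$$a\in a_0+[0,u)^m,\qquad c\in c_0+[0,w)^m,\qquad b-c_0\cdot a\in b_0+[0,uw),$$
with $a_0\in u\mathbb Z^m$, $c_0\in w\mathbb Z^m$ and $b_0\in uw\mathbb Z$. Say that a set has *spread* $(u',w',v')$ if all its pairs satisfy $\|a_i-a_j\|_\infty\le u'$, $\|c_i-c_j\|_\infty\le w'$ and $|D_{ij}|\le v'$.

For two flags with the same $a_0$ and $c_0$, the difference of their values of $b-c_0\cdot a$ is within $muw$ of $D_{ij}$. So a cell has spread $(u,w,nuw)$, and a set of spread $(u',w',v')$ meets
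$$O\big((1+u'/u)^m(1+w'/w)^m(1+v'/(uw))\big)\tag{5}$$
cells. When $|z|=1$, each cell holds at most one flag of the sequence. In particular, the length is $O(\delta^{-n})$.

*Step 2: Uniformization.* If the lemma fails, there are sequences $X$ with $\delta\to0$ and $|X|\ge\delta^{-\alpha_0-\epsilon}$. Take a list of $k$ points of $\mathcal T$ and put $Q=(1+\log_2|X|)^k$.

By pigeonholing, there are numbers $M_z$ and at least $|X|/Q$ flags whose $z$-cells have sizes in $[M_z,2M_z)$ for every listed $z$. Keep only these flags. They meet at most $|X|/M_z$ of the $z$-cells. Repeatedly empty any listed cell with fewer than $M_z/(2kQ)$ remaining flags. This removes at most $|X|/(2Q)$ flags in total.

Let the list exhaust the rational points of $\mathcal T$ so slowly that $kQ=\delta^{-o(1)}$, and pass to a subsequence. For each rational $z$, every nonempty $z$-cell then holds $\delta^{-G(z)+o(1)}$ flags, for some function $G$. We have $G(0)\ge\alpha_0+\epsilon$, and $G=0$ where $|z|=1$.

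By (5), $0\le G(z)-G(z')\le n(|z'|-|z|)$ whenever $z\le z'$ coordinatewise. So $G$ extends to a Lipschitz function on $\mathcal T$. Rounding $z$ to an arbitrarily fine finite rational grid shows that, for fixed $C$ and uniformly in $z\in\mathcal T$,
$$\text{a set of spread }(Cu,Cw,Cuw)\text{ holds at most }\delta^{-G(z)-o(1)}\text{ flags.}\tag{6}$$

*Step 3: A lower bound on near-incidences.* Fix rational $z$ and $t>0$ with $|z|+2t\le1$. Put $\rho=\delta^t$, $z^1=z+(t,0)$ and $z^2=z+(0,t)$. Let $Y$ be the flags in one nonempty $z$-cell. Let $I$ count the pairs $i\le j$ in $Y$ with $|D_{ij}|\le3n\rho uw$.

Let $N_l$ be the number of $z^l$-cells meeting $Y$. By (2), their union has spread $(Cu,Cw,Cuw)$. Hence (6) gives $N_l\le\delta^{G(z^l)-G(z)-o(1)}$.

At least half of the indices $k\in Y$ have both of the following properties, since each fails for at most $|Y|/4$ indices:

- The $z^1$-cell of $k$ contains at least $|Y|/(4N_1)$ indices $i\le k$ of $Y$.
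- The $z^2$-cell of $k$ contains at least $|Y|/(4N_2)$ indices $j\ge k$ of $Y$.

By (2), each resulting triple $(i,k,j)$ gives a pair counted by $I$. For a fixed pair, the possible $k$ form a set of spread $(\rho u,\rho w,n\rho uw)$. By (5), this set meets $O(1/\rho)$ cells at $z+(t,t)$. Therefore
$$I/\rho\ge\delta^{-G(z)-2A_tG(z)+G(z+(t,t))+o(1)}.\tag{7}$$

*Step 4: An upper bound on near-incidences.* Rescale $Y$ into $[0,1]^{2m+1}$ by
$$(a,b,c)\mapsto\Big(\frac{a-a_0}u,\ \frac{b-c_0\cdot a-b_0}{uw},\ \frac{c-c_0}w\Big).$$
This divides $D_{ij}$ by $uw$. So now $|D_{ij}|>n\sigma$ for $i<j$, where $\sigma=\delta^{1-|z|}\le\rho$. Put
$$\gamma=\epsilon/2,\quad\alpha=\alpha_0+\gamma,\quad\mu=\max_{0\le s\le1-|z|}[A_sG(z)+\alpha s],\quad W=\delta^{-G(z)-\mu}.$$
The endpoints $s=0$ and $s=1-|z|$ show that $|Y|^2$ and $|Y|\sigma^{-\alpha}$ are at most $\delta^{-o(1)}W$.

Apply Lemma 1. For $\Lambda=\delta^{-s}\le1/\sigma$, (1) and (6) allow $\sqrt{PL}\le\delta^{-A_sG(z)-o(1)}$. For $\Lambda\ge1/\sigma$, we can take $P=L=1$. Uniformly in $\Lambda\ge1$, we obtain
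$$\int_{\Lambda\le|\lambda|\le2\Lambda}|S|\le\delta^{-o(1)}W\Lambda^{-\gamma}\max(1,\sigma\Lambda)^\alpha.\tag{8}$$

Fix a smooth $\phi$ with $\mathbf 1_{[-1/2,1/2]}\le\phi\le\mathbf 1_{[-1,1]}$, and put
$$J(r)=\frac1r\sum_{i\le j}\phi(D_{ij}/r)=\frac1{2\pi}\int\hat\phi(r\lambda)S(\lambda)\,d\lambda.$$
Then $J(6n\rho)\ge I/(6n\rho)$, whereas $J(\sigma)=|Y|/\sigma\le\delta^{-o(1)}W\rho^\gamma$. Since $\hat\phi$ is a Schwartz function,
$$|\hat\phi(6n\rho\lambda)-\hat\phi(\sigma\lambda)|\lesssim(\rho|\lambda|)^\gamma\max(1,\sigma|\lambda|)^{-\alpha-1}.$$
To bound $J(6n\rho)-J(\sigma)$, sum (8) over dyadic $\Lambda$, and use $|S|\le|Y|^2$ for $|\lambda|\le1$. This gives $I/\rho\le\delta^{-o(1)}W\rho^\gamma$.

Comparison with (7) yields $2A_tG(z)+\gamma t\le G(z+(t,t))+\mu$. This is (4) for $H(z)=G(z)-\alpha(1-|z|)$, and it extends to real $z,t$ by continuity. Lemma 2 gives $G(0)\le\alpha<\alpha_0+\epsilon$, a contradiction. ∎

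### B. Bounding the regret

**Lemma 4.** *Suppose $y_1,\dots,y_N\in\Theta$ and $E_1,\dots,E_N\in\mathcal K_r$ satisfy $y_i\notin y_j+\operatorname{int}E_j$ for $i<j$. Then $N\lesssim r^{-p_n-\epsilon}$.*

*Proof.* By John's theorem, $\operatorname{int}E_j$ contains a closed centered rectangular box whose half-sides $s_1\le\dots\le s_n\le1$ are powers of two with product $\gtrsim r^n$. Thus $s_1s_2\gtrsim r^n$. Let $\theta_j$ be the unit direction of its shortest side.

Group the indices by $(s_1,s_2)$ and by the coordinate in which $\theta_j$ is largest in absolute value. There are $O(\log^2(2/r))$ groups. Fix one, and take that coordinate as the last.

Split $\Theta$ into cubes of side $s_2/n$. For $i<j$ in one cube, $\|y_i-y_j\|_2\le s_2$, so the hypothesis forces $|\theta_j\cdot(y_i-y_j)|>s_1$. After the cube is dilated to unit size, the hyperplanes normal to the $\theta_j$ give flags with $|D_{ij}|>ns_1/s_2$. By Lemma 3, the size of the group is
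$$\lesssim s_2^{-n}(s_2/s_1)^{\alpha_0+\epsilon}\le(s_1s_2)^{-\alpha_0-\epsilon}\lesssim r^{-p_n-n\epsilon},$$
where we used $2\alpha_0\ge n$. Sum over the groups and rename $\epsilon$. ∎

**Theorem 1.** *For $f\in\mathcal S(d)$ and every $T$, Algorithm 1 has*
$$R_T\lesssim\sum_{k\ge0}2^{k(p_n+\epsilon)}d(2^{-k}).$$
*For $d(r)=Kr^p$, it has $R_T\lesssim K$ if $p>p_n$, and $R_T\lesssim KT^{1-p/p_n+\epsilon}$ otherwise.*

*Proof.* Definition 1 gives $F_t(x_*)\le f_*$, so $F_t(x_t)\le f_*$. For each $r$, there is therefore a body $B\in\mathcal K_r$ such that every earlier query in $x_t+\operatorname{int}B$ has gap at most $d(r)$.

The queries with gap above $d(r)$ thus satisfy Lemma 4, and there are $O(r^{-p_n-\epsilon})$ of them. Summing over dyadic $r$ proves the first claim. For $d(r)=Kr^p$, the $j$th largest gap is $O(Kj^{-p/(p_n+\epsilon)})$. Summing over $j\le T$, with $\epsilon$ small, proves the rest. ∎

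### C. Optimality of the threshold

We will use the following coupling. With the same random seed, runs on two functions that agree outside a set make the same queries up to and including their first query in that set.

**Lemma 5.** *Let $Q_1,\dots,Q_N$ be disjoint nonempty sets that do not cover $\Theta$, and let $u,v>0$. If $\mathcal F$ contains $f_0=u\sum_i\mathbf 1_{Q_i}$ and every $f_j=f_0-(u+v)\mathbf 1_{Q_j}$, then $R_T^*(\mathcal F)\ge\frac12\min(Nu,Tv)$.*

*Proof.* If the run on $f_0$ visits each $Q_j$ with probability at least $1/2$, its expected regret is at least $Nu/2$. Otherwise some $Q_j$ is missed with probability at least $1/2$. The same then holds on $f_j$, where missing $Q_j$ costs at least $Tv$. ∎

A *chain* is a finite sequence of flags with radii $r_i>0$ such that
$$(a_i,b_i)\in[-\tfrac14,\tfrac14]^m\times[-\tfrac14,0],\qquad\|c_i\|_1\le\tfrac12,\qquad r_i^n\le\tfrac1{16},$$
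and $|D_{ij}|\ge2r_i^n$ for $i<j$. Put $r_0=\min_ir_i$. Let $Q_i$ be the open cube with center $(a_i,b_i)$ and half-side $r_0^n/4$.

**Lemma 6.** *The cubes $Q_i$ are disjoint. For any open axis-parallel cubes $Z_i\subseteq Q_i$ and any index set $U$,*
$$f_U=\tfrac12\sum_{i\in U}d(r_i)\mathbf 1_{Z_i}\in\mathcal S(d).$$
*If $|D_{ij}|\ge2r_i^n$ for all $i\in U$, and $Z_j$ has half-side $\zeta$, then also $f_U-\frac12d(\zeta/2)\mathbf 1_{Z_j}\in\mathcal S(d)$.*

*Proof.* Put $\ell_j(a,b)=b-c_j\cdot a$. If $|D_{ij}|\ge2r_i^n$, then
$$|\ell_j(x-x')|\ge2r_i^n-\tfrac34r_0^n>r_i^n\qquad(x\in Q_i,\ x'\in Q_j).\tag{9}$$
This proves disjointness.

For $f_U$, take $x_*=(0,\frac14)$. Use $B_r=[-1,1]^m\times[-\frac1{16},\frac1{16}]$ when $r^n\le\frac1{16}$, and $B_r=[-1,1]^n$ otherwise.

For the second function, let $x_*$ be the center of $Z_j$, and use the increasing family
$$B_r=\begin{cases}[-r,r]^n,&r\le\zeta/2,\\ \{x\in[-1,1]^n:|\ell_j(x)|\le\max(r,r_0)^n\},&\zeta/2<r\le2^{-1/n},\\ [-1,1]^n,&\text{otherwise.}\end{cases}$$
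The slab has volume $2^n\max(r,r_0)^n$, because $\|c_j\|_1\le\frac12$. In the first case, the gap on $x_*+B_r$ is zero. In the other cases, $x_*+B_r$ meets $Z_i$ with $i\in U$ only if $r_i<r$, by (9) and $r_i^n\le\frac1{16}$. The gap is then at most $\frac12d(\zeta/2)+\frac12d(r)\le d(r)$. ∎

The next lemma shows that, over a long enough horizon, a fixed function can make the learner pay for every member of a chain.

**Lemma 7.** *Every chain satisfies $\sup_TR_T^*(\mathcal S(d))\ge\frac12\sum_{i=1}^Nd(r_i)$.*

*Proof.* Suppose $\sup_TR_T^*<\beta<\infty$, and fix $\eta>0$. Starting from $T_0=1$, choose $\zeta_j$ and then $T_j\ge T_{j-1}$ so that:

- $Q_j$ contains at least $T_{j-1}/\eta$ disjoint open cubes of half-side $\zeta_j$;
- $\frac12T_jd(\zeta_j/2)\ge\beta/\eta$.

These choices do not depend on the algorithm. Now fix an algorithm with expected regret at most $\beta$ on $\mathcal S(d)$ at horizon $T_N$.

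Put $f_0=0$. Given $f_{j-1}$, one of the small cubes in $Q_j$ is visited by time $T_{j-1}$ with probability at most $\eta$. Call it $Z_j$, and put $f_j=f_{j-1}+\frac12d(r_j)\mathbf 1_{Z_j}$.

By Lemma 6, $f_{j-1}-\frac12d(\zeta_j/2)\mathbf 1_{Z_j}$ belongs to $\mathcal S(d)$. On this function, missing $Z_j$ through time $T_j$ costs at least $\beta/\eta$, so it has probability at most $\eta$. By the coupling, the same holds on $f_j$.

The runs on $f_j$ and $f_{j-1}$ also agree through time $T_{j-1}$, except with probability at most $\eta$. By induction, the run on $f_j$ visits all of $Z_1,\dots,Z_j$ by time $T_j$ with probability at least $1-2j\eta$. Hence $\beta\ge(1-2N\eta)\frac12\sum_id(r_i)$. Let $\eta\to0$. ∎

**Theorem 2.** *The following hold on $\mathcal S(d)$.*

1. *$\sup_TR_T^*\gtrsim r^{-p_n}d(r)$ whenever $r^n\le1/16$.*
2. *If $\limsup_{r\to0}r^{-p_n}d(r)>0$, then $R_T^*\to\infty$.*
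3. *If $d(r)=Kr^p$ with $p<p_n$, then $R_T^*\gtrsim KT^{(p_n-p)/(p_n+mp)-\epsilon}$.*

*Proof.* We use the tangent flags of a family of paraboloids,
$$(a,\ h-\|a\|_2^2,\ -2a),\qquad\|a\|_\infty\le\frac1{4m},\quad-\frac18\le h\le0.$$
They lie in the ranges required of a chain, and
$$D_{ij}=h_i-h_j-\|a_i-a_j\|_2^2.\tag{10}$$

*Part 1.* Put $\delta=2r^n$. Take all admissible $a\in\sqrt\delta\,\mathbb Z^m$ and $h\in\delta\mathbb Z$, in order of nondecreasing $h$. By (10), $D_{ij}\le-\delta$ for $i<j$. This is a chain with all radii $r$ and length $\gtrsim\delta^{-m/2-1}\gtrsim r^{-p_n}$. Apply Lemma 7.

*Part 2.* Given any chain of length $N$, place the chain of Part 1 in front of it. Delete each new flag $i$ with $|D_{ij}|<\delta$ for some old flag $j$. For each $a$, this deletes at most $2N$ of the at least $1/(8\delta)$ values of $h$.

The result is a chain, and for small $r$ at least half of the new flags survive. By hypothesis, we can choose such an $r$ so that $\sum_id(r_i)$ increases by a fixed positive amount. Repeat this and apply Lemma 7.

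*Part 3.* Fix a totally real number field of large degree $k$, such as $\mathbb Q(\cos(2\pi/\ell))$ for a large prime $\ell$. Let $\xi$ range over the $m$-tuples of its integers with all conjugates in $[-M,M]$. Let $\tau$ range over its integers of trace zero with all conjugates in $[-M^2,M^2]$. Lattice point counting gives $\gtrsim_kM^{km+2(k-1)}$ pairs $(\xi,\tau)$. Put
$$a=\frac\xi{4mM},\qquad h=\frac\tau{(4mM)^2}-\frac1{16}.$$

By (10), $(4mM)^2D_{ij}$ is the algebraic integer $\tau_i-\tau_j-\sum_l(\xi_{il}-\xi_{jl})^2$. Its trace is negative unless $\xi_i=\xi_j$, so it is nonzero for all $i\ne j$. Its conjugates are $O(M^2)$, and their product is a nonzero rational integer. Hence $|D_{ij}|\gtrsim_kM^{-2k}$.

For each small $r$, we thus have $N\gtrsim_kr^{-p_n+n/k}$ flags with $|D_{ij}|\ge2r^n$ for all $i\ne j$. Lemmas 5 and 6, with $Z_i=Q_i$, give
$$R_T^*\ge\tfrac14\min\big(Nd(r),\ Td(r^n/8)\big).$$
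Take $r$ to be a small constant times $T^{-1/(p_n+mp)}$, with $k$ large in terms of $\epsilon$. ∎

Theorems 1 and 2 together prove Result 1.

## VI. Regret analysis of the randomized variant

Without symmetry, a query may sit at a corner of its body, and Lemma 4 has no analogue. We instead measure how fast random evaluations remove volume.

**Lemma 8.** *Let $A$ be an invertible $n\times n$ matrix with entries in $[-1,1]$, and put $\Gamma_A=A(0,1)^n$. If $Z\subseteq\Theta$ has volume $z>0$, then*
$$\operatorname{vol}\{(x,y)\in Z^2:y-x\in\Gamma_A\}\gtrsim|\det A|\,z^{n+1}.$$

*Proof.* Put $V=(2n+1)^n$ and $k=\lceil2V/z\rceil$. Tile space by the sets $k^{-1}A(\nu+[0,1)^n)$, $\nu\in\mathbb Z^n$, each of volume $\kappa=|\det A|k^{-n}$. Group the tiles into strings of $k$ consecutive ones along the lattice direction $(1,\dots,1)$. If $y$ lies in a later tile of the same string as $x$, then $y-x\in\Gamma_A$.

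Each string has sup-norm diameter at most $n$, so at most $V/(k\kappa)$ strings meet $\Theta$. A string that contains volume $z'$ of $Z$ contributes pairs of measure at least $\frac12(z'^2-\kappa z')$. By Cauchy–Schwarz, the total is at least
$$\tfrac12\big(z^2k\kappa/V-\kappa z\big)\ge\tfrac12\kappa z\gtrsim|\det A|\,z^{n+1}.\qquad∎$$

Call a point *$r$-bad* if its gap exceeds $2d(r)$. Call an evaluated $r$-bad draw *$r$-exposed* if it lies in a convex body $E\subseteq\Theta$ of volume at least $r^n$ whose interior contains no previously evaluated $r$-bad point.

**Lemma 9.** *The expected number of $r$-exposed draws in Algorithm 2 is $O(r^{-(n^2-n+1)}M^{1-1/n})$.*

*Proof.* Let $U_t$ be the set of points that would be accepted at draw $t$. It is closed, is determined by the earlier draws, and decreases with $t$.

Fix $A$ as in Lemma 8. Let $Z_t$ consist of the $r$-bad points $x\in U_t$ for which $x+\Gamma_A$ contains no previously evaluated $r$-bad point. These sets also decrease. If $X_t\in Z_t$, then $X_t$ is evaluated and removes every $x$ with $X_t-x\in\Gamma_A$. By Lemma 8 and Jensen's inequality, $z_t=\mathbb E\operatorname{vol}Z_t$ satisfies
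$$z_{t+1}\le z_t-c|\det A|\,z_t^{n+1}$$
for some $c=c(n)>0$. So $z_t^{-n}$ increases by at least $c|\det A|$ at each step, and $z_t\lesssim(|\det A|\,t)^{-1/n}$. The count $N_A=\sum_{t\le M}\mathbf 1[X_t\in Z_t]$ therefore has
$$\mathbb EN_A\lesssim|\det A|^{-1/n}M^{1-1/n}.\tag{11}$$

We now average over $A$. Let $x$ be an $r$-exposed draw with body $E$. Choose a matrix $A_0$ with columns in $E-x$ and largest absolute determinant. Cramer's rule gives $E-x\subseteq A_0[-1,1]^n$, so $|\det A_0|\ge(r/2)^n$.

Let $\mathcal U$ be the set of matrices with entries in $[0,n^{-2}]$ and determinant at least $n^{-2n}/2$. It has positive measure. For $A\in A_0\mathcal U$, convexity gives $x+\Gamma_A\subseteq\operatorname{int}E$, so the draw is counted by $N_A$. Each such $A$ lies in
$$\mathcal M=\{A\in[-1,1]^{n\times n}:|\det A|\ge c'r^n\},$$
where $c'=c'(n)>0$.

The measure $|\det A|^{-n}dA$ is invariant under left multiplication, so the mass of $A_0\mathcal U$ is a positive constant. By (11), the expected number of $r$-exposed draws is
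$$\lesssim M^{1-1/n}\int_{\mathcal M}|\det A|^{-n-1/n}\,dA.$$

Finally, the matrices in $[-1,1]^{n\times n}$ with $|\det A|\le s$ have measure $O(s)$. To see this, compare with a Gaussian matrix, whose absolute determinant is a product of independent variables $\chi_1\cdots\chi_n$. The variable $\chi_1$ has bounded density, and $\mathbb E\chi_k^{-1}<\infty$ for $k\ge2$. Summing over dyadic $s$ bounds the integral by $O((r^n)^{1-n-1/n})$. ∎

**Theorem 3.** *Let $d(r)=Kr^p$ with $p>n^2-n+1$. For every $f\in\mathcal C(d)$, Algorithm 2 has $\mathbb ER_T\lesssim KT^{(n-1)/(n-1+p)}$.*

*Proof.* If $X_s\in B_{\rho_s}$, then $X_s$ passes every test with $E=B_r$, because the bodies are nested and $\hat f_s\ge f_*$. These events are independent, with probabilities at least $\min(1,\lambda_0/s)$, and the first is certain.

Let $s_t$ be the last such time up to $t$. Then $\Pr(s_t\le s)\le((s+1)/(t+1))^{\lambda_0}$. Since $\lambda_0>p/n$, summing over dyadic $s$ gives
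$$\mathbb E(\hat f_{t+1}-f_*)\le\mathbb E\,d(\rho_{s_t})\lesssim Kt^{-p/n}.\tag{12}$$

The first draw costs at most $K$. For $t\ge2$, put $g_t=\max(\hat f_t-f_*,d(\rho_t))$. By (12) and $p>n$, the evaluated draws with $\Delta(X_t)\le2^{p+1}g_t$ cost $O(K)$ in expectation.

For any other evaluated draw, choose $r=2^{-k}$ with $2d(r)<\Delta(X_t)\le2^{p+1}d(r)$. Then $d(r)>g_t$, so $r>\rho_t$ and $\hat f_t+d(r)<f_*+2d(r)$. The test at level $r$ shows that the draw is $r$-exposed.

We apply Lemma 9 to these draws, and (12) to the repetitions in Step 3:
$$\mathbb ER_T\lesssim K+KM^{1-1/n}\sum_{k\ge0}2^{-k(p-n^2+n-1)}+KTM^{-p/n}.$$
The series converges, and the choice of $M$ gives the claim. ∎

**Theorem 4.** *For $d(r)=Kr^p$ and every $p>0$, we have $R_T^*(\mathcal C(d))\gtrsim KT^{(n-1)/(n-1+p)}$.*

*Proof.* Let $h\le1/8$. Take a grid of $N\ge(16h)^{-m}$ points $a_j\in[-\frac18,\frac18]^m$ with spacing $4h$. Let $Q_j$ be the open cube of side $h$ centered at $(a_j,0)$. We check the hypothesis of Lemma 5 with $u=\frac12d(\frac14)$ and $v=\frac12d(h/2)$.

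For $r>\frac14$, use $B_r=\Theta$ for all the functions. For $f_0$ and $r\le\frac14$, use $\Theta\cap\{b\le-\frac14\}$.

For $f_j$ and $r\le h/2$, use the cube of side $r$ centered at $(a_j,0)$, where the gap is zero. For $h/2<r\le\frac14$, use the frustum
$$\{(a,b):-\tfrac14\le b\le h/2,\ \|a-a_j\|_\infty\le h-b\}.$$
It lies in $\Theta$, contains $Q_j$ and misses the other cubes, so the gap on it is at most $v$. Its volume is at least $\int_0^{1/4}(2s)^m\,ds\ge4^{-n}$.

Lemma 5 gives $R_T^*\gtrsim K\min(h^{-m},Th^p)$. Take $h=\frac18T^{-1/(m+p)}$. ∎

Theorems 3 and 4 together prove Result 2.

## VII. Extensions

### A. Known shape or known orientation

If the bodies of Definition 1 are known, run Algorithm 1 with $\mathcal K_r$ replaced by $\{B_r\}$. For the queries with gap above $d(r)$, the sets $x_t+\frac12\operatorname{int}B_r$ are disjoint and lie in $[-1,1]^n$. There are thus at most $(2/r)^n$ such queries. For $d(r)=Kr^p$, this gives $R_T\lesssim K\sum_{j\le T}j^{-p/n}$.

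If the bodies are unknown axis-parallel boxes, restrict $\mathcal K_r$ to such boxes. Grouping the queries by the dyadic side lengths of their boxes multiplies the count by $O(\log^n(2/r))$, so $p>n$ still suffices. The rise of the threshold to $p_n$ is therefore caused by the unknown orientation.

### B. Narrow basins

Let $d(r)=\min(1,(\kappa r)^p)$ with $p>p_n$. This describes a bounded loss whose basin has volume about $\kappa^{-n}$. Theorem 1, and Theorem 2 with $r=1/\kappa$, give
$$\sup_TR_T^*(\mathcal S(d))=\kappa^{n(n+1)/2+o(1)}\qquad(\kappa\to\infty).$$
With known shape, the regret is $O(\kappa^n)$.

### C. Smooth objectives

All our lower bounds hold for the $C^\infty$ members of the classes. Fix an algorithm, a horizon and one of our step functions. Replace each indicator of an open cube by a smooth function with values in $[0,1]$, supported in that cube and equal to one on a large compact subcube.

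The same bodies certify membership in the class. As the subcubes exhaust the cubes, the probability that the two runs differ tends to zero. A regret guarantee on smooth functions therefore passes to the step functions.

## VIII. Limitations

1. We do not determine the exact exponent on $\mathcal S(d)$ for $p<p_n$, or on $\mathcal C(d)$ for $p\le n^2-n+1$.
2. Regularity is imposed only at the global minimum. The upper bounds remain valid if it is also imposed at the other local extrema, as in [1], but our hard instances are not regular there.
3. We count only function evaluations and make no claim of computational efficiency.
4. The constant in Lemma 3 comes from a compactness argument and is not explicit.

## IX. Conclusion

The bounded regret found in [1] survives in several variables without knowledge of the shape of the minimum, provided that the shape is convex and symmetric. It does so exactly for exponents above $n(n+1)/2$, whereas exponents above $n$ suffice for a known shape. Without symmetry, the regret is polynomial for every exponent, and for $p>n^2-n+1$ its minimax order is $T^{(n-1)/(n-1+p)}$.
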